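# A Short Proof of Convergence for Sketched Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## 1. Overview

This note gives a short proof of the main theorem of (Aggour et al., 2020): in $T$ iterations, proximally regularized sketched alternating least squares (ALS) for the canonical polyadic decomposition (CPD) visits an $O(T^{-1/2})$-approximate critical point. That result is Theorem 2 of the supplement to their paper, and it rests on the sufficient decrease bound that is Theorem 1 there. We prove both from the same assumptions, with better constants, using only elementary linear algebra. The proof in the supplement is the only earlier one we know of.

The simplification is to estimate the decrease in the *penalized* objective, in the norm that the covariance assumption already supplies. Completing one square then bounds both the gradient and the length of the step, which are the two things that convergence requires. This removes the supplement's generalized polarization lemma, its squaring of a semidefinite inequality, and its separate estimates of the linear and quadratic terms. It also closes two gaps in that argument, which are identified below.

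Section 2 fixes notation and recalls the two assumptions on the sketching matrices. Section 3 proves the descent inequality for a single solve. Section 4 sums it along the solution path, treating the three factors at once, to obtain the convergence rate.

## 2. Structural Conditions for Sketched CPD-ALS

The objective is $F(\mathbf A,\mathbf B,\mathbf C)=\|\boldsymbol{\mathcal X}-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|_F^2$. An iteration consists of three solves, which update $\mathbf A$, $\mathbf B$ and $\mathbf C$ in turn. They have the same form, so we describe the first. Let

$$\mathbf M=(\mathbf C\odot\mathbf B)^T,\qquad \mathbf R=\mathbf X_{(1)}-\mathbf A\mathbf M,$$

where $\odot$ is the Khatri–Rao product and $\mathbf X_{(1)}$ is the mode-1 unfolding of $\boldsymbol{\mathcal X}$. Then

$$F(\mathbf A+\boldsymbol\Delta,\mathbf B,\mathbf C)=\|\mathbf R-\boldsymbol\Delta\mathbf M\|_F^2,\qquad \nabla_{\mathbf A}F(\mathbf A,\mathbf B,\mathbf C)=-2\mathbf R\mathbf M^T.$$

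Given a sketching matrix $\mathbf S$ and a regularization parameter $\lambda\ge0$, the solve replaces $\mathbf A$ by $\mathbf A+\boldsymbol\Delta$, where

$$\boldsymbol\Delta\in\operatorname{argmin}_{\boldsymbol\Xi}\ \|(\mathbf R-\boldsymbol\Xi\mathbf M)\mathbf S\|_F^2+\lambda\|\boldsymbol\Xi\|_F^2 .$$

Write $\mathbf P$ for the orthogonal projector onto the row space of $\mathbf M$, and put

$$\mathbf G=\mathbf M\mathbf S\mathbf S^T\mathbf M^T,\qquad \mathbf H=\mathbf G+\lambda\mathbf I,\qquad \mathbf Z=\mathbf M^T\mathbf H^\dagger\mathbf M .$$

In this notation the conditions of (Aggour et al., 2020) read as follows.

**Assumption 1** (Covariance preservation)**.** *For some $\varepsilon\in[0,1)$,*

$$(1-\varepsilon)\mathbf P\preceq\mathbf M^T\mathbf G^\dagger\mathbf M\preceq(1+\varepsilon)\mathbf P, \tag{1}$$

$$(1-\varepsilon)\mathbf P\preceq\mathbf Z\preceq(1+\varepsilon)\mathbf P. \tag{2}$$

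**Assumption 2** (Approximate matrix multiplication)**.** *For some $\eta\in(0,1)$,*

$$\|\mathbf R(\mathbf I-\mathbf S\mathbf S^T)\mathbf P\|_F^2\le\eta\|\mathbf R\mathbf P\|_F^2. \tag{3}$$

Pairs of conditions of this kind are standard for sketched least squares (Drineas et al., 2011) and sketched ridge regression (Wang et al., 2017). Table 1 of the supplement lists sketch sizes for (1) and (3).

We use (1) only through the familiar form of the subspace embedding property,

$$\mathbf M\mathbf M^T\preceq(1+\varepsilon)\mathbf G. \tag{4}$$

To verify (4), note that the lower bound in (1) forces $\operatorname{rank}\mathbf G=\operatorname{rank}\mathbf M$, so $\mathbf G\mathbf G^\dagger\mathbf M=\mathbf M$. Thus $\mathbf M=\mathbf M\mathbf S\mathbf Y$ with $\mathbf Y=\mathbf S^T\mathbf M^T\mathbf G^\dagger\mathbf M$. Since $\mathbf Y^T\mathbf Y=\mathbf M^T\mathbf G^\dagger\mathbf M$, the upper bound in (1) gives $\|\mathbf Y\|_2^2\le1+\varepsilon$, and (4) follows.

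## 3. Monotonicity of the Penalized Objective

**Theorem 1.** *Under Assumptions 1 and 2,*

$$F(\mathbf A,\mathbf B,\mathbf C)-F(\mathbf A+\boldsymbol\Delta,\mathbf B,\mathbf C)\ \ge\ \lambda\|\boldsymbol\Delta\|_F^2+\gamma\|\mathbf R\mathbf P\|_F^2, \tag{5}$$

*where $\gamma=2-(1+\varepsilon)(1+2\varepsilon)(1+\eta)$.*

We compare this with earlier results before proving it.

First, Theorem 1 of the supplement is (5) without the term $\lambda\|\boldsymbol\Delta\|_F^2$ and with

$$\kappa=2(1-\varepsilon)(1-\eta)-(1+\varepsilon)^2(1+\eta)^2-\varepsilon\eta$$

in place of $\gamma$. It follows from (5) for all admissible $\varepsilon$ and $\eta$, because

$$\gamma-\kappa=\varepsilon(1-\varepsilon)+3\eta+(1+\varepsilon)^2\eta^2>0 .$$

At $\varepsilon=\eta=0.1$, for instance, $\kappa\approx0.146$ and $\gamma=0.548$.

Second, the extra term is needed for convergence. The supplement infers that $F$ drops by at least $\lambda\|\boldsymbol\Delta\|_F^2$ from the fact that the step is proximal. Optimality of $\boldsymbol\Delta$ gives this only for the *sketched* objective. Inequality (5) gives it for $F$ itself whenever $\gamma\ge0$.

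Third, the devices in the proof are classical. The square is completed as in the analysis of gradient descent with inexact gradients (Friedlander & Schmidt, 2012). The norm is that of the inverse sketched Hessian, as in (Pilanci & Wainwright, 2017). The penalized objective of a sketched ALS solve is also studied in (Chen et al., 2023, Theorem 4.4), where it is compared with its minimum rather than with its value before the step.

*Proof of Theorem 1.* Define the semi-inner product $\langle\mathbf U,\mathbf V\rangle_{\mathbf Z}=\operatorname{Tr}[\mathbf U\mathbf Z\mathbf V^T]$, with seminorm $\|\cdot\|_{\mathbf Z}$, and let $\tilde{\mathbf R}=\mathbf R\mathbf S\mathbf S^T$. The normal equations of the solve are $\boldsymbol\Delta\mathbf H=\tilde{\mathbf R}\mathbf M^T$. Since $\mathbf H\mathbf H^\dagger\mathbf M=\mathbf M$, they give

$$\boldsymbol\Delta\mathbf M=\tilde{\mathbf R}\mathbf Z,\qquad \boldsymbol\Delta\mathbf H\boldsymbol\Delta^T=\tilde{\mathbf R}\mathbf Z\tilde{\mathbf R}^T .$$

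By (4), $\mathbf M\mathbf M^T+\lambda\mathbf I\preceq(1+\varepsilon)\mathbf H$. Therefore

$$\begin{aligned}
\|\mathbf R\|_F^2-\|\mathbf R-\boldsymbol\Delta\mathbf M\|_F^2-\lambda\|\boldsymbol\Delta\|_F^2
&=2\operatorname{Tr}[\boldsymbol\Delta\mathbf M\mathbf R^T]-\operatorname{Tr}[\boldsymbol\Delta(\mathbf M\mathbf M^T+\lambda\mathbf I)\boldsymbol\Delta^T]\\
&\ge2\langle\tilde{\mathbf R},\mathbf R\rangle_{\mathbf Z}-(1+\varepsilon)\|\tilde{\mathbf R}\|_{\mathbf Z}^2\\
&=\|\mathbf R\|_{\mathbf Z}^2-\|\mathbf R-\tilde{\mathbf R}\|_{\mathbf Z}^2-\varepsilon\|\tilde{\mathbf R}\|_{\mathbf Z}^2\\
&\ge\big[(1-\varepsilon)-(1+\varepsilon)\eta-2\varepsilon(1+\varepsilon)(1+\eta)\big]\|\mathbf R\mathbf P\|_F^2 .
\end{aligned}$$

The last line uses $\|\tilde{\mathbf R}\|_{\mathbf Z}^2\le2\|\mathbf R\|_{\mathbf Z}^2+2\|\mathbf R-\tilde{\mathbf R}\|_{\mathbf Z}^2$ and then applies (2) and (3) term by term. The bracket equals $\gamma$. □

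**Remark.** A small example shows why the linear and quadratic terms should be kept together. Take $\mathbf M=(1,0)$, $\mathbf R=(1,1)$, $\mathbf S=(1,\pm\sqrt\eta)^T$ and $\lambda=0$. The assumptions hold with $\varepsilon=0$, and the two terms are $2(1\pm\sqrt\eta)$ and $(1\pm\sqrt\eta)^2$. Each has an error of order $\sqrt\eta$, but their difference is exactly $1-\eta=\gamma$. So (5) is sharp at $\varepsilon=0$. The separate estimates numbered (7) and (8) in the supplement apply (3) without taking the square root of $\eta$, and each fails here for one choice of sign.

## 4. Convergence to an approximate critical point

Call $c>0$ a *scale factor* for a solve if

$$F(\mathbf A,\mathbf B,\mathbf C)-F(\mathbf A+\boldsymbol\Delta,\mathbf B,\mathbf C)\ \ge\ c\|\mathbf R\mathbf M^T\|_F^2=\frac c4\|\nabla_{\mathbf A}F(\mathbf A,\mathbf B,\mathbf C)\|_F^2. \tag{6}$$

Because $\|\mathbf R\mathbf M^T\|_F=\|\mathbf R\mathbf P\mathbf M^T\|_F\le\|\mathbf M\|_2\|\mathbf R\mathbf P\|_F$, Theorem 1 shows that every $c>0$ with $c\|\mathbf M\|_2^2\le\gamma$ is a scale factor.

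This includes the value $\kappa\|\mathbf M\|_2^{-2}$ given in Lemma 3 of the supplement, where the factor 2 in the gradient is omitted. Any $c>0$ for which the decrease is at least $c\|\nabla_{\mathbf A}F\|_F^2$ is also a scale factor, so both normalizations are covered. The supplement tacitly takes $\kappa>0$, since its lemma otherwise guarantees no decrease. We need only the weaker condition $\gamma>0$.

The remaining hypothesis concerns the solution path, meaning the sequence of factor triples produced by successive solves. Triples carry the Euclidean norm $\|\cdot\|_F$, and $\nabla_1,\nabla_2,\nabla_3$ stand for $\nabla_{\mathbf A},\nabla_{\mathbf B},\nabla_{\mathbf C}$.

**Assumption 3** (Lipschitz gradients along the path)**.** *Consecutive points $z,z'$ of the solution path satisfy*

$$\|\nabla_iF(z')-\nabla_iF(z)\|_F\le L\|z'-z\|_F,\qquad i=1,2,3.$$

Say that iteration $t$, run with regularization $\lambda_t>0$, *succeeds* if:

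- each of its three solves satisfies Assumptions 1 and 2 with $\gamma>0$, and
- these solves have a common scale factor $c_t$ with $c_t^{-1}+\lambda_t^{-1}\le\rho$.

Here $\rho$ is a fixed constant, called $R$ in the supplement. The sketching rates, $\lambda_t$, $\varepsilon$ and $\eta$ may all vary along the path.

**Theorem 2.** *Suppose that Assumption 3 holds and that each iteration succeeds with probability at least $1-\delta$, given that the earlier ones did. Then with probability at least $(1-\delta)^T$,*

$$\min_{1\le t\le T}\|\nabla F(\mathbf A_t,\mathbf B_t,\mathbf C_t)\|_F\le\sqrt{\frac{(4+6L^2)\,\rho\,F(\mathbf A_0,\mathbf B_0,\mathbf C_0)}{T}} .$$

The supplement normalizes $L\ge1$ in its proof and obtains the constant $12\rho L^2$. Under that normalization ours is at most $10\rho L^2$.

As in the supplement, we compare the full gradient with the block gradients met during one sweep. This is a standard device for cyclic methods (Beck & Tetruashvili, 2013). Rates for general inexact proximal block methods appear in (Kwon & Lyu, 2023), but they require summable errors and regularization exceeding the Lipschitz constants, neither of which is assumed here.

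*Proof.* Iterations $0,\dots,T-1$ all succeed with probability at least $(1-\delta)^T$, and we work on this event. Fix one of them, and let $z_0,z_1,z_2,z_3$ be the points of the path from $(\mathbf A_t,\mathbf B_t,\mathbf C_t)$ to $(\mathbf A_{t+1},\mathbf B_{t+1},\mathbf C_{t+1})$. Put

$$D_t=F(z_0)-F(z_3),\qquad h_i=\|z_i-z_{i-1}\|_F,\qquad g=\big(\nabla_1F(z_0),\nabla_2F(z_1),\nabla_3F(z_2)\big).$$

Summing (5) and (6), respectively, over the three solves gives

$$h_1^2+h_2^2+h_3^2\le D_t/\lambda_t,\qquad \|g\|_F^2\le4D_t/c_t .$$

By Assumption 3 and the Cauchy–Schwarz inequality,

$$\|\nabla F(z_3)-g\|_F^2\le L^2\big[(h_1+h_2+h_3)^2+(h_2+h_3)^2+h_3^2\big]\le6L^2D_t/\lambda_t .$$

Hence, by the triangle inequality and Cauchy–Schwarz again,

$$\|\nabla F(z_3)\|_F^2\le\Big(\frac{2}{\sqrt{c_t}}+\frac{\sqrt6\,L}{\sqrt{\lambda_t}}\Big)^2D_t\le(4+6L^2)\,\rho\,D_t .$$

The sum of the $D_t$ telescopes and $F\ge0$, so some $D_t$ is at most $F(\mathbf A_0,\mathbf B_0,\mathbf C_0)/T$. □

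**Remark.** Our constant is valid for every $L\ge0$, whereas $12\rho L^2$ does require a normalization such as $L\ge1$. To see this, let $0<s<1$ and run one rank-two iteration on a $2\times2\times1$ tensor, with

$$\boldsymbol{\mathcal X}=s^2\begin{pmatrix}0.1&-0.1\\0&1\end{pmatrix},\quad \mathbf A_0=\mathbf I,\quad \mathbf B_0=\operatorname{diag}(1,s),\quad \mathbf C_0=(0,0),\quad \lambda_0=s^2/10 .$$

The first two solves have $\mathbf M=\mathbf 0$ and do not move. In the third, $\mathbf M$ has rows $e_{11}$ and $se_{22}$, where the $e_{ij}$ are vectorized matrix units. Let $\mathbf S$ have columns $e_{11}+e_{12}$ and $e_{22}$. Assumptions 1 and 2 then hold with $\varepsilon=\eta=0.1$, and $\mathbf C_1=(0,s/1.1)$.

The new residual has norm below $s^2$, and $\boldsymbol\Delta\mathbf M\mathbf M^T=s^2\boldsymbol\Delta$, so Assumption 3 holds with $L=2s^2$. Taking $c_0=\kappa$ and $\rho=7+10/s^2$, we have $12\rho L^2\to0$ as $s\to0$. However, the first entry of $\nabla_{\mathbf C}F$ remains $-0.2s^2$, so $\|\nabla F(\mathbf A_1,\mathbf B_1,\mathbf C_1)\|_F^2/F(\mathbf A_0,\mathbf B_0,\mathbf C_0)\ge0.04/1.02$ for every $s$.
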